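\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\ocorl}{\textsc{OCoRL}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator*{\argmin}{arg\,min}

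\title{A Short Regret Proof for Optimistic Exploration\\ in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns to control an ordinary differential equation (ODE) pays a cost at every instant, but measures the system only a few times. \citet{treven2023} proved regret bounds for optimistic exploration with Gaussian process (GP) dynamics under three rules for timing the measurements: oracle, equidistant and adaptive. We give a short proof of their theorem. We view the executed trajectory as an approximate solution of the optimistic ODE, and bound its largest \emph{defect} using a single measurement from the episode. The uncertainty never has to be integrated over time. The result is one explicit bound for all three rules, with the same algorithm and assumptions. For equidistant measurements, the proof also removes a logarithmic term and shows that $\lceil\sqrt n\,\rceil$ measurements in episode $n$ suffice in place of $n$.
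\end{abstract}

\section{Introduction}

Robots, chemical reactions and patients under treatment all evolve continuously, and ODEs are the usual way to describe them. Reinforcement learning (RL) for such systems \citep{doya2000,yildiz2021} involves a choice that a fixed time grid hides: the learner has to pick the instants at which it measures.

\citet{treven2023} studied this choice for their optimistic algorithm \ocorl. Their main theorem bounds its regret under three measurement selection strategies. The proof passes through a \emph{model complexity}, which is the posterior variance integrated along trajectories and maximized over policy sequences. For each strategy, the integral is bounded by a Darboux sum, and that sum by an average over the measurements. The last stage then replaces the average by its largest term. So only one measurement per episode contributes to the final bound, and it is natural to look for a direct route from the regret to that measurement.

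\paragraph{Contributions}
We prove Theorem~3 of \citet{treven2023} in three steps.
\begin{enumerate}
\item The regret of an episode is at most a constant times the \emph{defect}, the largest error of the optimistic dynamics on the executed trajectory (Proposition~\ref{prop:regret}).
\item The defect is controlled by the uncertainty at one measured point (Lemma~\ref{lem:defect}).
\item The uncertainties at these points are controlled by one determinant (Lemma~\ref{lem:det}).
\end{enumerate}
The proof uses no model complexity, Darboux sums or entropy identities, and it invokes no lemma of the original paper. Its tools are classical, and it keeps two ideas of the original argument, which we identify in Section~\ref{sec:related}. Working with the defect also strengthens the equidistant case. That strategy attains the oracle rate with $\lceil\sqrt n\,\rceil$ measurements in episode $n$, and its analysis needs no continuity of the posterior variance. The complete proof is Appendix~\ref{app:theory}.

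\section{Problem setting}

We use the setting of \citet{treven2023}. States lie in $\cX\subset\R^{d_x}$, actions lie in $\cU\subset\R^{d_u}$, and $\cZ\defeq\cX\times\cU$. Norms of vectors are Euclidean. Given a running cost $c$, an initial state $x_0$ and a horizon $T$, a policy $\pi:\cX\to\cU$ under dynamics $f:\cZ\to\R^{d_x}$ has cost
\[
C(\pi,f)\defeq\int_0^T c\big(x(t),\pi(x(t))\big)\,dt,
\qquad \dot x=f(x,\pi(x)),\quad x(0)=x_0 .
\]
The true dynamics $f^*$ are unknown. In episode $n$ the learner runs a policy $\pi_n$ from a class $\Pi$. We write $x_n(t)$ for the resulting state and $z_n(t)\defeq(x_n(t),\pi_n(x_n(t)))$.

\begin{definition}[Measurement selection strategy]
A measurement selection strategy (MSS) chooses, for each episode $n$, a collection $S_n$ of $m_n$ times in $[0,T]$. For each $\tau\in S_n$, the learner records the input $z_n(\tau)$ and a noisy value of $f^*(z_n(\tau))$.
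\end{definition}

\paragraph{Performance measure}
Let $\pi^*$ minimize $C(\cdot,f^*)$ over $\Pi$. The regret of episode $n$ is $r_n\defeq C(\pi_n,f^*)-C(\pi^*,f^*)$, and the cumulative regret is $R_N\defeq\sum_{n=1}^N r_n$.

\subsection{Assumptions}

The two assumptions below are the standing assumptions of \citet{treven2023}. As in their work, it is understood that trajectories exist in $\cX$ and that the minima defining $\pi^*$ and the algorithm are attained.

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
The cost is $L_c$-Lipschitz, every $\pi\in\Pi$ is $L_\pi$-Lipschitz, and $f^*$ belongs to a known class $\cF$ of $L_f$-Lipschitz functions.
\end{assumption}

After $n$ episodes, a statistical model provides a mean $\mu_n(z)\in\R^{d_x}$ and a vector of standard deviations $\sigma_n(z)\in\R_{\ge0}^{d_x}$.

\begin{definition}[Well-calibrated model, \citealp{rothfuss2023}]
For widths $0<\beta_0\le\beta_1\le\cdots$, set
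\[
\cM_n\defeq\big\{f:\ \abs{f_j(z)-\mu_{n,j}(z)}\le\beta_n\sigma_{n,j}(z)\text{ for all }z\in\cZ,\ j\le d_x\big\}.
\]
Let $\cE$ be the event that $f^*\in\cM_n$ for every $n\ge0$. The model is well-calibrated at level $\delta$ if $\Pr(\cE)\ge1-\delta$.
\end{definition}

\begin{assumption}[Well-calibration]\label{ass:cal}
The model is well-calibrated at level $\delta$, and every $\sigma_n$ is $L_\sigma$-Lipschitz.
\end{assumption}

The model will be a zero-mean GP, so $\mu_0=0$ throughout. We take $L_\sigma>0$ and abbreviate
\[
L\defeq L_f(1+L_\pi),\quad L_c'\defeq L_c(1+L_\pi),\quad L_\sigma'\defeq L_\sigma(1+L_\pi),\quad \kappa\defeq\sup_{z\in\cZ}\norm{\sigma_0(z)} .
\]

\section{Regret of Optimistic Continuous-time RL}

\paragraph{Optimistic policy selection}
At the start of episode $n$, \ocorl{} computes
\begin{equation}\label{eq:ocorl}
(\pi_n,f_n)\in\argmin_{\pi\in\Pi,\ f\in\cM_{n-1}\cap\cF}C(\pi,f).
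\end{equation}
It then runs $\pi_n$, measures at the times in $S_n$, and refits the model to all data collected so far.

\paragraph{Model defect}
The executed trajectory solves the optimistic ODE up to an error of at most
\[
D_n\defeq\max_{0\le t\le T}\norm{\dot x_n(t)-f_n(z_n(t))}=\max_{0\le t\le T}\norm{(f^*-f_n)(z_n(t))} .
\]
Following numerical analysis, we call $D_n$ the \emph{defect}. Over a time span $t$, a defect is amplified by at most the factor $\psi(t)\defeq\int_0^te^{Lu}\,du$ (Fact~\ref{fact:ode}). This factor satisfies
\begin{equation}\label{eq:psi}
\psi(t)\le te^{Lt}\qquad\text{and}\qquad L\psi(t)\le e^{Lt}.
\end{equation}

\begin{proposition}\label{prop:regret}
On $\cE$, for every MSS and every $n$, we have $r_n\le L_c'\,T\,\psi(T)\,D_n$.
\end{proposition}

The proof is in Appendix~\ref{app:regret}. We next relate $D_n$ to what the learner measures.

\subsection{Measurement selection strategies (MSS)}

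We recall the three strategies of \citet{treven2023}.

\paragraph{Oracle}
There is one measurement, at a time that maximizes $\norm{\sigma_{n-1}(z_n(t))}$ over $[0,T]$.

\paragraph{Equidistant}
There are $m_n$ equally spaced measurements. We use only that every $t\in[0,T]$ is within $T/m_n$ of one of them.

\paragraph{Adaptive}
Let $\Delta_n>0$ be the solution of
\begin{equation}\label{eq:bucket}
4\beta_nL_\sigma'\,\Delta_n\,e^{L\Delta_n}=1 .
\end{equation}
Cut $[0,T]$ into $m_n=\lceil T/\Delta_n\rceil$ buckets of length $\Delta_n$, the last one possibly shorter. In each bucket, simulate $f_n$ under $\pi_n$, starting from the true state at the left endpoint. Measure the true system at a time in the bucket at which $\norm{\sigma_{n-1}}$ is largest along this simulation.

\medskip
For all three strategies, the only feature of the measurements that we track is
\[
a_n\defeq\max_{\tau\in S_n}\norm{\sigma_{n-1}(z_n(\tau))} .
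\]

\begin{lemma}\label{lem:defect}
On $\cE$, for every $n$,
\[
D_n\le2\beta_{n-1}\cdot
\begin{cases}
a_n&\text{for the oracle MSS,}\\
a_n+\kappa LT/m_n&\text{for the equidistant MSS,}\\
3a_n&\text{for the adaptive MSS.}
\end{cases}
\]
\end{lemma}

The proof is in Appendix~\ref{app:defect}.

\subsection{Gaussian Process dynamics}

Fix a kernel $k$ on $\cZ$ and a noise variance $\sigma^2>0$. Let $K_n$ be the kernel matrix of all inputs from the first $n$ episodes, and let $k_n(z)$ be the vector of kernel values between these inputs and $z$. Let $y_{n,j}$ collect the $j$-th coordinates of the corresponding observations. The GP model is
\begin{equation}\label{eq:gp}
\begin{aligned}
\mu_{n,j}(z)&=k_n(z)^\top(K_n+\sigma^2I)^{-1}y_{n,j},\\
\sigma_{n,j}^2(z)&=k(z,z)-k_n(z)^\top(K_n+\sigma^2I)^{-1}k_n(z).
\end{aligned}
\end{equation}
The maximum information gain \citep{srinivas2010} is the nondecreasing sequence\footnote{Points may repeat, as is also needed in the original proof, since an input can be measured twice. If $k$ is continuous and $\cZ$ has no isolated points, repetitions do not change the supremum.}
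\[
\gamma_N\defeq\sup_{w_1,\dots,w_N\in\cZ}\ \tfrac12\log\det\big(I+\sigma^{-2}[k(w_i,w_l)]_{i,l\le N}\big).
\]
In particular, $\gamma_1=\frac12\log(1+\kappa^2/(d_x\sigma^2))$. We may assume $0<\kappa<\infty$. Indeed, if $\kappa=0$ then $\cM_n=\{0\}$ and the regret vanishes on $\cE$. If $\kappa=\infty$ then $\gamma_N=\infty$ and the bounds of \citet{treven2023} are vacuous.

\begin{lemma}\label{lem:det}
For the GP model and every MSS, $\sum_{n=1}^Na_n^2\le\kappa^2\gamma_N/\gamma_1$.
\end{lemma}

We prove this lemma and the following theorem in Appendix~\ref{app:gp}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:lip} and~\ref{ass:cal} hold for the GP model. Run \ocorl{} with the oracle MSS, the equidistant MSS with any $m_n\ge\sqrt n$, or the adaptive MSS. Then with probability at least $1-\delta$, for all $N\ge1$,
\begin{equation}\label{eq:main}
R_N\le\frac{6\kappa L_c(1+L_\pi)}{\sqrt{\gamma_1}}\;\beta_N\,T^2\,e^{L_f(1+L_\pi)T}\sqrt{N\gamma_N}.
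\end{equation}
The adaptive MSS takes $m_n\le\lceil T(L+4\beta_nL_\sigma')\rceil=\cO(\beta_n)$ measurements in episode $n$.
\end{theorem}

Theorem~3 of \citet{treven2023} states the bound $\cO(\beta_NT^2e^{LT}\sqrt{N\gamma_N})$ for the oracle MSS ($m_n=1$) and for the adaptive MSS ($m_n=\cO(\beta_n)$). For the equidistant MSS with $m_n=n$, it states the same bound with $\gamma_N+\log N$ in place of $\gamma_N$. All three claims follow from Theorem~\ref{thm:main}, whose leading constant does not depend on $N$, $T$ or $\delta$.

Their statement also assumes Gaussian noise and a bound on the norm of each $f_j^*$ in the reproducing kernel Hilbert space (RKHS) of $k$. These hypotheses supply well-calibrated widths $\beta_n$, and Theorem~\ref{thm:main} holds for any such widths. For completeness, Appendix~\ref{app:cal} derives an explicit choice.

\paragraph{Summary}
Regret is bounded through $D_n$, the defect $D_n$ through $a_n$, and the sum of the $a_n$ through $\gamma_N$. Only the middle step depends on the MSS. Probability enters only through the event $\cE$.

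\section{Related work}\label{sec:related}

\paragraph{The original analysis}
The algorithm, the three strategies and the theorem that we reprove are due to \citet{treven2023}, who build on the discrete-time analysis of \citet{curi2020}. We keep two of their ideas. One is the restriction to the most uncertain measurement of each episode, which appears inside the proof of their Lemma~13. The other is the comparison of true and simulated uncertainty up to factors $1\pm\frac12$, from their Lemma~10. Making the restriction at the outset lets us bypass their Proposition~1 and all three model complexity bounds. In the equidistant case we argue differently, using the Lipschitz continuity of the error $f^*-f_n$ where they use that of the variance.

\paragraph{Continuous-time Reinforcement Learning}
\citet{iten2026} analyze a more scalable algorithm through the same model complexity, and quote the original equidistant bound with $m_n=n$. \citet{zhao2025} treat stochastic dynamics and general function classes. They also work with the model error along the executed trajectory, in mean square, and their basic algorithm measures once per episode at a uniformly random time. Their guarantees concern different algorithms and are stated in terms of an eluder dimension. We know of no proof of the theorem considered here other than the original one.

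\paragraph{Classical tools}
Fact~\ref{fact:ode} is the form of Gr\"onwall's inequality known as the fundamental lemma \citep[Section~I.10]{hairer1993}. Lemma~\ref{lem:det} is the standard elliptical potential argument \citep[Lemmas~5.3 and~5.4]{srinivas2010}, applied to one point per episode.

\section{Conclusion}

The regret bounds for \ocorl{} follow from one stability estimate for ODEs and one determinant, once the executed trajectory is treated as an approximate solution of the optimistic model. The same argument reduces the equidistant budget over $N$ episodes from order $N^2$ to order $N^{3/2}$. We do not claim that this budget is optimal. Like the original result, ours depends exponentially on the horizon and assumes that \eqref{eq:ocorl} is solved exactly.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori(2012)]{abbasi2012}
Y.~Abbasi-Yadkori. \emph{Online Learning for Linearly Parametrized Control Problems}. PhD thesis, University of Alberta, 2012.

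\bibitem[Curi et~al.(2020)]{curi2020}
S.~Curi, F.~Berkenkamp, and A.~Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. In \emph{NeurIPS}, 2020. arXiv:2006.08684.

\bibitem[Doya(2000)]{doya2000}
K.~Doya. Reinforcement learning in continuous time and space. \emph{Neural Computation}, 12(1):219--245, 2000.

\bibitem[Flynn and Reeb(2025)]{flynn2025}
H.~Flynn and D.~Reeb. Tighter confidence bounds for sequential kernel regression. In \emph{AISTATS}, 2025. arXiv:2403.12732.

\bibitem[Hairer et~al.(1993)]{hairer1993}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner. \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}. Springer, second edition, 1993.

\bibitem[Iten et~al.(2026)]{iten2026}
K.~Iten, L.~Treven, B.~Sukhija, F.~D\"orfler, and A.~Krause. Sample-efficient and scalable exploration in continuous-time RL. In \emph{ICLR}, 2026. arXiv:2510.24482.

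\bibitem[Kanagawa et~al.(2018)]{kanagawa2018}
M.~Kanagawa, P.~Hennig, D.~Sejdinovic, and B.~K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

\bibitem[Neiswanger and Ramdas(2021)]{neiswanger2021}
W.~Neiswanger and A.~Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. In \emph{ALT}, 2021. arXiv:2006.07368.

\bibitem[Rothfuss et~al.(2023)]{rothfuss2023}
J.~Rothfuss, B.~Sukhija, T.~Birchler, P.~Kassraie, and A.~Krause. Hallucinated adversarial control for conservative offline policy evaluation. In \emph{UAI}, 2023.

\bibitem[Srinivas et~al.(2010)]{srinivas2010}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{ICML}, 2010. arXiv:0912.3995.

\bibitem[Treven et~al.(2023)]{treven2023}
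L.~Treven, J.~H\"ubotter, B.~Sukhija, F.~D\"orfler, and A.~Krause. Efficient exploration in continuous-time model-based reinforcement learning. In \emph{NeurIPS}, 2023. arXiv:2310.19848.

\bibitem[Yildiz et~al.(2021)]{yildiz2021}
C.~Yildiz, M.~Heinonen, and H.~L\"ahdesm\"aki. Continuous-time model-based reinforcement learning. In \emph{ICML}, 2021.

\bibitem[Zhao et~al.(2025)]{zhao2025}
R.~Zhao, Y.~Yu, A.~Y. Zhu, C.~Yang, and D.~Zhou. Sample and computationally efficient continuous-time reinforcement learning with general function approximation. In \emph{UAI}, 2025. arXiv:2505.14821.

\end{thebibliography}

\appendix

\section{Theory}\label{app:theory}

In Appendices~\ref{app:regret} and~\ref{app:defect} we work on $\cE$ and fix an episode $n$. Write $x=x_n$ and $\beta=\beta_{n-1}$, and for $\xi\in\cX$ put
\[
F(\xi)=f^*(\xi,\pi_n(\xi)),\qquad G(\xi)=f_n(\xi,\pi_n(\xi)),\qquad s(\xi)=\norm{\sigma_{n-1}(\xi,\pi_n(\xi))}.
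\]
The map $\xi\mapsto(\xi,\pi_n(\xi))$ is $(1+L_\pi)$-Lipschitz. Hence $F$ and $G$ are $L$-Lipschitz, $s$ is $L_\sigma'$-Lipschitz, and the closed-loop cost is $L_c'$-Lipschitz. Since $f^*$ and $f_n$ both lie in $\cM_{n-1}$,
\begin{equation}\label{eq:band}
\norm{F-G}\le2\beta s\qquad\text{on }\cX .
\end{equation}

\subsection{Bounding Regret with the Defect}\label{app:regret}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Let $\hat x$ solve $\dot{\hat x}=G(\hat x)$ from $x_0$. Since $\norm{\dot x-G(x)}\le D_n$, Fact~\ref{fact:ode} gives $\norm{x-\hat x}\le\psi(T)D_n$ on $[0,T]$. The pair $(\pi^*,f^*)$ is feasible in \eqref{eq:ocorl}, so
\[
r_n\le C(\pi_n,f^*)-C(\pi_n,f_n)\le L_c'\,T\,\psi(T)\,D_n.\qedhere
\]
\end{proof}

\subsection{Bounding Defects}\label{app:defect}

\begin{proof}[Proof of Lemma~\ref{lem:defect}]
Choose $t$ with $D_n=\norm{(F-G)(x(t))}$.

\emph{Oracle.} By \eqref{eq:band}, $D_n\le2\beta s(x(t))\le2\beta a_n$.

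\emph{Equidistant.} Choose $\tau\in S_n$ with $\abs{t-\tau}\le T/m_n$. Since $f^*\in\cM_0$ and $\mu_0=0$, the speed of $x$ is at most $\beta_0\kappa\le\beta\kappa$. The map $F-G$ is $2L$-Lipschitz, so \eqref{eq:band} at $x(\tau)$ gives
\[
D_n\le2\beta s(x(\tau))+2L\norm{x(t)-x(\tau)}\le2\beta a_n+2L\beta\kappa T/m_n .
\]

\emph{Adaptive.} Consider a bucket containing $t$. Let $\hat x$ be its simulation and $\tau$ its measurement time, so that $p\defeq s(\hat x(\tau))$ is the maximum of $s(\hat x)$ on the bucket. By \eqref{eq:band}, $\lVert\dot{\hat x}-F(\hat x)\rVert\le2\beta p$. Fact~\ref{fact:ode}, with \eqref{eq:psi} and \eqref{eq:bucket}, gives throughout the bucket
\[
\abs{s(x)-s(\hat x)}\le L_\sigma'\cdot2\beta p\cdot\Delta_ne^{L\Delta_n}\le p/2 .
\]
At time $\tau$ this yields $a_n\ge p/2$. At time $t$ it yields $s(x(t))\le3p/2\le3a_n$. Now apply \eqref{eq:band}.
\end{proof}

\subsection{Bounding the Measured Uncertainty}\label{app:gp}

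\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $w_n$ be an input of episode $n$ that attains $a_n$. Regard all recorded inputs as fixed. Attach to each the value there of one auxiliary centered Gaussian process with kernel $k$, plus independent $\cN(0,\sigma^2)$ noise. Let $Y_n$ be the variable attached to $w_n$.

By \eqref{eq:gp}, the variance of $Y_n$ given all variables of earlier episodes is $\sigma^2+a_n^2/d_x$. Its variance given only $Y_1,\dots,Y_{n-1}$ is at least as large. The determinant of a Gaussian covariance matrix is the product of the successive conditional variances, so
\[
\prod_{n=1}^N\big(\sigma^2+a_n^2/d_x\big)\le\det\big(\sigma^2I+[k(w_i,w_l)]_{i,l\le N}\big)\le\sigma^{2N}e^{2\gamma_N}.
\]
Since $a_n\le\kappa$, concavity of the logarithm gives
\[
\sum_{n=1}^N\frac{a_n^2}{\kappa^2}\,\gamma_1\le\sum_{n=1}^N\frac12\log\Big(1+\frac{a_n^2}{d_x\sigma^2}\Big)\le\gamma_N.\qedhere
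\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\cE$, Proposition~\ref{prop:regret}, Lemma~\ref{lem:defect} and \eqref{eq:psi} give, for $n\le N$,
\[
r_n\le2L_c'\beta_NT^2e^{LT}\,b_n,
\]
where $b_n$ is $a_n$, $a_n+\kappa/m_n$ or $3a_n$ for the three strategies respectively. Put $A=\kappa\sqrt{N\gamma_N/\gamma_1}$. Lemma~\ref{lem:det} and Cauchy--Schwarz give $\sum_{n\le N}a_n\le A$. If $m_n\ge\sqrt n$, then $\sum_{n\le N}\kappa/m_n\le2\kappa\sqrt N\le2A$. Thus $\sum_{n\le N}b_n\le3A$ in every case, which proves \eqref{eq:main}.

Finally, \eqref{eq:bucket} gives $4\beta_nL_\sigma'\Delta_n=e^{-L\Delta_n}\ge1-L\Delta_n$. Hence $1/\Delta_n\le L+4\beta_nL_\sigma'$, which is the bound on $m_n$.
\end{proof}

\subsection{A Useful Fact}

\begin{fact}[Fundamental lemma]\label{fact:ode}
Let $H:\cX\to\R^{d_x}$ be $L$-Lipschitz. Let $\xi,\zeta$ be $C^1$ curves in $\cX$ on an interval of length $h$, equal at its left endpoint. If $\dot\xi=H(\xi)$ and $\lVert\dot\zeta-H(\zeta)\rVert\le\varepsilon$, then $\norm{\xi-\zeta}\le\varepsilon\psi(h)$ on the interval.
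\end{fact}

\begin{proof}
Take the interval to be $[0,h]$. The function $u(t)=\int_0^t(L\norm{\xi-\zeta}+\varepsilon)$ dominates $\norm{\xi(t)-\zeta(t)}$, so $\dot u\le Lu+\varepsilon$. Multiplying by $e^{-Lt}$ and integrating gives $u(t)\le\varepsilon\psi(t)\le\varepsilon\psi(h)$.
\end{proof}

\section{Explicit Confidence Widths}\label{app:cal}

\citet{treven2023} import the existence of well-calibrated widths from the literature. We include a derivation so that the reader need not look it up; Appendix~\ref{app:theory} does not depend on it. The result is known \citep{abbasi2012,flynn2025}. The argument combines a likelihood ratio martingale \citep{neiswanger2021} with the view of the posterior variance as a worst-case error \citep{kanagawa2018}.

\begin{lemma}
Suppose that each $f_j^*$ has norm at most $B$ in the RKHS $\cH_k$, and that the noise is i.i.d.\ $\cN(0,\sigma^2I)$. Then, for each of the three strategies, the GP model is well-calibrated at level $\delta$ for any nondecreasing widths with
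\begin{equation}\label{eq:width}
\beta_n^2\ge B^2+\log\det(I+\sigma^{-2}K_n)+2\log(d_x/\delta).
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$. Let $z^1,\dots,z^M$ be the inputs of the first $n$ episodes, let $y=y_{n,j}$, and let $\epsilon\in\R^M$ be the noise in $y$. Define the ratio of Gaussian densities
\[
Q_n=\frac{\cN(y;0,K_n+\sigma^2I)}{\cN(\epsilon;0,\sigma^2I)},\qquad Q_0=1 .
\]
The dynamics are deterministic and the model is fixed during an episode, so the inputs of episode $n$ are determined by earlier data. Given those data, $Q_n/Q_{n-1}$ is a probability density of the new observations divided by their true density. Thus $Q_n$ is a nonnegative martingale. Ville's maximal inequality gives $\Pr(\sup_nQ_n\ge d_x/\delta)\le\delta/d_x$.

In $\cH_k\oplus\R^M$, consider
\[
v_i=(k(z^i,\cdot),\sigma e_i),\qquad\theta=(f_j^*,\epsilon/\sigma),\qquad u=(k(z,\cdot),0),
\]
where $e_i$ is the $i$-th standard basis vector. The $v_i$ have Gram matrix $K_n+\sigma^2I$, and $\langle\theta,v_i\rangle=y_i$. Let $P$ project onto the orthogonal complement of their span. By \eqref{eq:gp}, $\langle P\theta,Pu\rangle=f_j^*(z)-\mu_{n,j}(z)$ and $\norm{Pu}=\sigma_{n,j}(z)$. Moreover,
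\begin{align*}
\norm{P\theta}^2&=\lVert f_j^*\rVert_k^2+\sigma^{-2}\norm{\epsilon}^2-y^\top(K_n+\sigma^2I)^{-1}y\\
&=\lVert f_j^*\rVert_k^2+\log\det(I+\sigma^{-2}K_n)+2\log Q_n .
\end{align*}
Cauchy--Schwarz and a union bound over $j$ finish the proof.
\end{proof}

The log-determinant in \eqref{eq:width} is at most $2\gamma_M$, where $M=m_1+\dots+m_n$. If equality is used in \eqref{eq:width}, then $\beta_n$ is known only after episode $n$, and the adaptive MSS should use $\beta_{n-1}$ in \eqref{eq:bucket}. Theorem~\ref{thm:main} holds for this choice too. The proof of Lemma~\ref{lem:defect} uses only $4\beta_{n-1}L_\sigma'\Delta_ne^{L\Delta_n}\le1$, and the change cannot increase $m_n$.

\end{document}
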